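\documentclass{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newenvironment{sproof}{\begin{proof}[Sketch of proof]}{\end{proof}}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sigmahat}{\hat{\Sigma}}
\newcommand{\Sigmatilde}{\tilde{\Sigma}}
\newcommand{\Sigmacheck}{\check{\Sigma}}
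\newcommand{\Slay}{\Sigma^{\rm lay}}

\title{Minimax Covariance Estimation with High and Unequal Missing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasso-type methods for incomplete data, such as CoCoLasso and HMLasso, rest on a positive semidefinite estimate of the complete-data covariance matrix. The Frobenius error bound for HMLasso is governed by the most rarely observed pair of variables, and the optimal error has been found only when all variables share one missing rate. For bounded data with independently missing entries, we determine the minimax Frobenius risk up to universal constants, for every sample size, every dimension and every vector of missing rates. No rank or sparsity condition is imposed. The risk is attained by a layered convex procedure that does not know the rates and uses the better observed variables to denoise the others. The HMLasso estimator with any fixed weight exponent, and the plain projection onto correlation matrices, both miss this risk by unbounded factors.
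\end{abstract}

\section{Introduction}

Many procedures for high-dimensional data, the Lasso among them, depend on the data only through second moments. When entries of the design are missing, one can therefore skip imputation and estimate the covariance matrix that the complete data would have given~\cite{Loh,Datta}. The estimate should be positive semidefinite (PSD), so that the regression problem stays convex.

Missing rates are often high, and they are rarely equal, because some variables cost much more to record than others. Takada, Fujisawa and Nishikawa~\cite{Takada} introduced HMLasso for this situation. It projects the pairwise covariance matrix onto the PSD cone in a weighted Frobenius norm. Their main theorem bounds the error of this projection in terms of the smallest pairwise observation probability, so a single rare variable determines the bound for the whole matrix.

Recently, Yu and Ma~\cite{Yu} found the minimax rate for the closely related problem of estimating cosine similarities when all variables have the same missing rate. Their rate can be much smaller than the sum of the entrywise variances, and one projection attains it. To our knowledge, the case of unequal rates, for which HMLasso was designed, has remained open.

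In this paper, we solve that case for independently missing entries. Our contributions are the following.
\begin{itemize}
\item We determine the minimax risk for all sample sizes, dimensions and missing rates, with no logarithmic gap (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Corollary~\ref{cor:explicit} gives explicit forms, and Corollary~\ref{cor:tail} gives a deviation bound.
\item We construct a PSD estimator that attains this risk by convex optimization, without knowledge of the missing rates.
\item We prove that the HMLasso projection and the unweighted projection onto correlation matrices do not attain it (Proposition~\ref{prop:subopt}).
\end{itemize}
For dependent missingness we also sharpen the bound of~\cite{Takada} under its own assumption (Proposition~\ref{prop:dependent}), but we do not claim optimality there.

Section~\ref{sec:methods} reviews earlier results and presents the estimator. Section~\ref{sec:theory} states its properties, and Appendix~\ref{apx:proofs} contains the proofs.

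\subsection*{Notations}
We write $\|v\|_q$ for the $\ell_q$ norm of a vector, and $\fro{A}$, $\op{A}$ and $\ip{A}{A'}$ for the Frobenius norm, operator norm and trace inner product of matrices. The $j$-th column of $A$ is $A_j$. The submatrix with columns in $T$ is $A_T$, and the one with rows in $B$ and columns in $T$ is $A_{BT}$. Entrywise product and division are $\odot$ and $\oslash$. In any dimension,
\[
\Ell=\{\Sigma:\Sigma\succeq0,\ \Sigma_{jj}\le1\text{ for all }j\},
\]
and $\Proj$ is the Frobenius projection onto $\Ell$. The relation $f\lesssim g$ means $f\le Cg$ for a universal constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

\section{Methods}\label{sec:methods}

\subsection{Problem Formulation}

Let $X\in[-1,1]^{n\times p}$ be a fixed complete design, and let $S=X^\top X/n\in\Ell$. A known bound $X_{\max}$ in place of $1$ multiplies all squared errors by $X_{\max}^4$. We call $S$ the covariance matrix, as in~\cite{Takada}, but we do not require the columns to be centered.

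We observe a random pattern $M\in\{0,1\}^{n\times p}$ with i.i.d.\ rows, together with $Z=M\odot X$. The observed rates are $\mu_j=\E M_{ij}$ and $\pi_{jk}=\E M_{ij}M_{ik}>0$. We put $\Pi=(\pi_{jk})$, $\pi_{\min}=\min_{j,k}\pi_{jk}$ and $\mu_{\max}=\max_j\mu_j$. The aim is to estimate $S$ in squared Frobenius norm.

\subsection{Review of Existing Methods}

The matrix $\Sigmahat=\frac1nZ^\top Z\oslash\Pi$ is unbiased for $S$ but need not be PSD. CoCoLasso~\cite{Datta} replaces it by a nearest PSD matrix in the max norm. The HMLasso estimator, in the form analyzed in~\cite{Takada}, is
\begin{align}
\Sigmatilde=\argmin_{\Sigma\succeq0}\fro{W\odot(\Sigma-\Sigmahat)}^2,\qquad W_{jk}=\pi_{jk}^\alpha,\quad\alpha\ge0.\label{eq:hm}
\end{align}
Suppose that the rows of $M$ are sub-Gaussian with parameter $\tau^2$, and let $\zeta=\tau^2\max\{\tau^2,\mu_{\max}^2\}$. For the recommended value $\alpha=1$, Theorem~3 of~\cite{Takada} gives
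\begin{align}
\fro{\Sigmatilde-S}^2\lesssim\frac{\zeta\,p^2}{n\pi_{\min}^2}\log\frac{2p}{\delta}\label{eq:hmbound}
\end{align}
with probability at least $1-\delta$, provided that $\zeta\log(2p/\delta)\le cn\tau^4$. This is the result we improve.

Yu and Ma~\cite{Yu} rescale the observed cosine matrix and project it onto the correlation matrices. For columns with entries $\pm1$, independent column patterns and a common rate $\mu$, their minimax risk reads, in our notation,
\begin{align}
p^2(1-\mu)\min\Big\{1,\ \frac1{n\mu^2},\ \frac1{n\mu}+\frac1{\mu\sqrt{np}}\Big\}.\label{eq:yuma}
\end{align}
The gain from such a projection comes from Grothendieck's inequality, which Dwork, Nikolov and Talwar~\cite{Dwork} used in the same way for private marginals. Our proofs share several tools with~\cite{Yu}. The split of the error into a linear and a quadratic part appears there, and our Lemma~\ref{lem:noise} is a penalized version of their Lemma~7 for unequal variances. Our lower bound uses their Beta prior and a multiscale version of their Gaussian sign prior. The new ingredients are the rate formula, the transfer of information between layers, and the duality argument that makes the two bounds meet.

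Other work estimates a population covariance matrix from incomplete data, in operator or max norm or under structural assumptions~\cite{Lounici,Cai,Pavez,Park,Pacreau,Abdalla}. It does not give the minimax Frobenius risk for a general bounded design. In low-rank matrix completion with unequal sampling, Xi, Yu and Chen~\cite{Xi} estimate rarely sampled entries with the help of a well sampled core submatrix. Our method uses a core as well, but assumes nothing about the rank.

\subsection{Proposed Method: Layered Estimation}\label{sec:proposed}

The covariances between a variable $j$ and a set $T$ of variables satisfy $S_{Tj}S_{Tj}^\top\preceq S_{TT}$. They therefore lie in an ellipsoid whose squared semi-axes sum to at most $|T|$. If the variables in $T$ are observed more often than $j$, we can learn this ellipsoid first and then use it to remove noise from $S_{Tj}$. The following cost function decides where this pays off.

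\begin{Definition}
Let $b_1\ge\dots\ge b_d\ge0$ and $t\in[0,\infty)^d$. A pair $j<k$ is \emph{covered} if $t_jt_k\ge j$. Define
\begin{align}
F_b(t)=\sum_jb_jt_j+\sum_{j<k\text{ not covered}}\min\{1,b_jb_k\},\qquad Q(b)=\inf_tF_b(t).\label{eq:Q}
\end{align}
\end{Definition}

The second sum is the cost of treating pairs one at a time. The first sum is the cost of treating all covered pairs jointly.

Let $n_j$ be the number of observed entries in column $j$, and let $\hat a_j=(n-n_j)/n_j$. We call $j$ \emph{poorly observed} if $6\le n_j\le n/2$. The other variables need only the simple rules of Section~\ref{sec:algorithms}. Relabel the poorly observed variables as $1,\dots,d$ so that $\hat b_j=\hat a_j/\sqrt n$ is nonincreasing. Section~\ref{sec:algorithms} constructs three estimates $H^{(1)},H^{(2)},H^{(3)}$ of their block of $S$, which are independent and unbiased given the counts. It also constructs a vector $t$ with
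\[
r:=F_{\hat b}(t)\le2Q(\hat b).
\]

If $r<1$, we estimate $S_{jk}$ by $H^{(1)}_{jk}$ for $j<k\le d$. Otherwise let $l_0$ and $l_1$ be the least integers with $2^{l_0}\ge16\sqrt r$ and $2^{l_1}\ge16r$. We split the \emph{core} $K=\{j\le d:j>2^{l_0}\}$ into the layers
\begin{align}
B_l=\{j\le d:2^l<j\le2^{l+1}\}\ \ (l_0\le l<l_1),\qquad B_{l_1}=\{j\le d:j>2^{l_1}\}.\label{eq:layers}
\end{align}
Empty layers are ignored. Put $w_l=\sum_{j\in B_l}\hat b_j$ and $\omega_{lm}=\{(1+2^l/n)w_lw_m\}^{1/2}$.

\paragraph{Step 1: within layers.} Set $G_l=\Proj(H^{(1)}_{B_lB_l})$.

\paragraph{Step 2: between layers.} For $l<m$, put $\kappa=2^{(m-l)/8}$ and $\lambda=2^{-l/2}\omega_{lm}/\kappa$. Minimize
\begin{align}
\tfrac12\fro{H^{(2)}_{B_lB_m}-\Gamma G_m^{1/2}-A^\top V}^2+\lambda\fro{V}^2\label{eq:step2}
\end{align}
over matrices $\Gamma$ whose rows have $\ell_2$ norm at most $\sqrt2$ and matrices $A,V$ whose columns have $\ell_2$ norm at most $1$. Estimate $S_{B_lB_m}$ by the fitted value $\Gamma G_m^{1/2}+A^\top V$. The first term lies in the learned ellipsoid, and the second accounts for the error in $G_m$. The penalty on the second term mixes max-norm and trace-norm regularization, in the spirit of~\cite{Foygel}. Assemble the blocks from Steps~1 and~2 into a symmetric matrix, and apply $\Proj$ to get an estimate $G$ of $S_{KK}$.

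\paragraph{Step 3: outside the core.} For $j\le\min\{d,2^{l_0}\}$, let $P_j$ be the orthogonal projector onto the eigenvectors of $G$ with eigenvalues larger than
\[
x_j=\sum_{i=j}^d\hat b_it_i/i.
\]
Define $y_j\in\R^K$ by $y_{jk}=0$ if $(j,k)$ is not covered and $\hat b_j\hat b_k>1$, and by $y_{jk}=H^{(3)}_{jk}$ otherwise. Estimate $S_{Kj}$ by $P_jy_j$. Covariances between two distinct such indices $j$ are estimated by zero.

\subsection{Comparison Using a Simple Example}

Let $p$ be a large power of two, let the entries of $M$ be independent, and take
\begin{align}
n=p^4,\qquad\mu_1=p^{-3},\qquad\mu_2=\dots=\mu_p=p^{-1}.\label{eq:example}
\end{align}
On average, the first variable is observed together with each other variable once. The table gives the order of the worst-case squared error, or of the bound on it. Its last two rows follow from Proposition~\ref{prop:subopt} and Corollary~\ref{cor:explicit}.

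\begin{center}
\begin{tabular}{ll}
\toprule
Bound \eqref{eq:hmbound}, or \eqref{eq:yuma} at the smallest rate & trivial (at least $p^2$)\\
Unbiased estimator $\Sigmahat$ & $p$\\
Single projection $\Proj(\Sigmahat)$ & at least $p^{2/3}$\\
Layered estimator, and minimax risk & $p^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

A single projection distorts the accurately known block in order to fit the noise in the first row. The estimator~\eqref{eq:hm} has a different weakness: it can absorb noise by inflating its diagonal.

\begin{Proposition}\label{prop:subopt}
Let the entries of $M$ be independent.

(i) In the setting~\eqref{eq:example}, some $X\in\{\pm1\}^{n\times p}$ has $\E\fro{\Proj(\Sigmahat)-S}^2\gtrsim p^{2/3}$. The same holds for the projection onto correlation matrices.

(ii) Fix $n$, $\alpha\ge0$ and a common rate $\mu$. For all $X\in\{\pm1\}^{n\times p}$, the estimator~\eqref{eq:hm} satisfies $p^{-2}\E\fro{\Sigmatilde-S}^2\to(\mu^{-2}-1)/n$ as $p\to\infty$.
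\end{Proposition}

In the limit in (ii), the minimax risk per entry is at most of order $(\mu^{-1}-1)/n$ by Corollary~\ref{cor:explicit}. Every exponent $\alpha$ thus loses a factor of order at least $1/\mu$.

\subsection{Algorithms}\label{sec:algorithms}

\paragraph{Independent estimates.} For a nonempty set $O$ of rows, let $Y_j(O)\in\R^n$ have entries $\sqrt nX_{ij}/|O|$ for $i\in O$ and zeros elsewhere. Let $O_j$ be the set of observed rows of column $j$. For each poorly observed $j$, draw six independent uniform subsets of $\{1,\dots,n\}$ of size $\lfloor n_j/6\rfloor$. Map their union into $O_j$ by a uniformly random injection, and call the images $O_j^1,\dots,O_j^6$. Set
\[
H^{(s)}_{jk}=\ip{Y_j(O_j^{2s-1})}{Y_k(O_k^{2s})},\qquad s=1,2,3.
\]

\paragraph{The vector $t$.} The function
\[
\bar F_b(t)=\sum_jb_jt_j+\sum_{j<k}\min\{1,b_jb_k\}\big(1-\sqrt{t_jt_k/j}\big)_+
\]
is convex and satisfies $F_b(2t)\le2\bar F_b(t)\le2F_b(t)$. We take for $t$ twice a minimizer of $\bar F_{\hat b}$.

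\paragraph{The remaining entries.} If $n_j\le n/2$ and $n_j<6$, we discard variable $j$ and set its row and column to zero. Among the retained variables, we estimate $S_{jj}$ by the mean of the observed $X_{ij}^2$. If $j\ne k$ and $\max\{n_j,n_k\}>n/2$, we estimate $S_{jk}$ by $\ip{Y_j(O_j)}{Y_k(O_k)}$. Together with Section~\ref{sec:proposed}, this fills a symmetric $p\times p$ matrix. Its projection onto $\Ell$ is the \emph{layered estimator} $\Slay$.

Problem~\eqref{eq:step2} depends on $(A,V)$ only through their joint Gram matrix, which ranges over $\Ell$. It is therefore a semidefinite program, and its fitted value is unique. In total, $\Slay$ requires $O(\log^2(ep))$ convex programs of polynomial size and one eigendecomposition.

\section{Theoretical Properties}\label{sec:theory}

We first bound the risk of $\Slay$ and show that no estimator does better. We then make the rate explicit and compare it with~\eqref{eq:hmbound}. All statements are proved in full in Appendix~\ref{apx:proofs}.

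\subsection{Preliminaries}

\begin{Assumption}\label{ass}
The entries $M_{ij}$ are independent Bernoulli variables with means $\mu_j\in(0,1]$.
\end{Assumption}

This is the model of Proposition~1 in~\cite{Takada} and of the main simulations there. Label the variables so that $\mu_1\le\dots\le\mu_p$, and define
\[
a_j=\frac{1-\mu_j}{\mu_j},\qquad b_j=\frac{a_j}{\sqrt n},\qquad L=p\sum_{j=1}^p\min\Big\{1,\frac{a_j}n\Big\}.
\]
The minimax risk is
\[
\Risk=\inf_{\Sigma}\ \sup_{X\in[-1,1]^{n\times p}}\E\fro{\Sigma(M,Z)-S}^2.
\]
The infimum runs over all estimators. They may be randomized, may depend on the rates, and need not be PSD.

\subsection{Statistical Properties}

\begin{Theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $n$, $p$, $\mu_1,\dots,\mu_p$ and $X\in[-1,1]^{n\times p}$,
\[
\E\fro{\Slay-S}^2\lesssim L+Q(b).
\]
\end{Theorem}

\begin{sproof}
The part of the error that is linear in the sampling noise costs $L$. The definition of $F$ forces $\sum_l2^{l/2}w_l\lesssim r$, and this controls Step~1. In Step~2, a block inherits only a fraction of order $\kappa^{-2}$ of the error of $G_m$, so the errors are summable over pairs of layers. In Step~3, the thresholds satisfy $\sum_jx_j\le r$ and $\sum_j(\hat b_jt_j/j)P_j\preceq G$. These two relations bound the bias and the variance, respectively.
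\end{sproof}

\begin{Theorem}\label{thm:lower}
Under Assumption~\ref{ass}, for all $n$, $p$ and $\mu_1,\dots,\mu_p$, we have $\Risk\gtrsim L+Q(b)$. Hence
\[
\Risk\asymp L+Q(b).
\]
\end{Theorem}

\begin{sproof}
The dual of a dyadic relaxation of~\eqref{eq:Q} says how each variable should divide its unit variance among the other dyadic groups. We turn a dual solution into a factor model with unknown signs, none of which can be tested reliably from the observed entries.
\end{sproof}

The rate has the following explicit forms.

\begin{Corollary}\label{cor:explicit}
Let Assumption~\ref{ass} hold.

(i) If $a_j\le\sqrt{nj}$ for all $j$, and in particular if $n\mu_1^2\ge1$, then
\[
\Risk\asymp\frac pn\sum_{j=1}^pa_j+\min_{0\le J\le p}\Big\{\frac1{\sqrt n}\sum_{j\le J}\sqrt j\,a_j+\frac1n\sum_{J<j<k}a_ja_k\Big\}.
\]

(ii) In general, let $h$ be the number of distinct rates, and put
\[
\Upsilon=\sum_{j<k}\min\Big\{1,\ \frac{a_ja_k}n,\ \sqrt{\frac{a_ja_k}{nk}}\Big\}.
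\]
Then $L+\Upsilon/\min\{h^2,\log(ep)\}\lesssim\Risk\lesssim L+\Upsilon$.
\end{Corollary}

For $h=1$ and $p\ge2$, part (ii) gives the rate~\eqref{eq:yuma}. For unequal rates, the last term in $\Upsilon$ contains the \emph{larger} of the two ranks. A rare variable thus benefits from the many better observed variables around it.

The bound~\eqref{eq:hmbound} is a deviation inequality. The median device of Nemirovsky and Yudin (see~\cite{Hsu}) puts our result in that form.

\begin{Corollary}\label{cor:tail}
Under Assumption~\ref{ass}, for each $\delta\in(0,1)$ there is an estimator $\Sigma^\delta\in\Ell$, not depending on the rates, such that with probability at least $1-\delta$,
\[
\fro{\Sigma^\delta-S}^2\lesssim\Big(L+Q(b)+\frac{p^2}n\Big)\log\frac2\delta.
\]
\end{Corollary}

To compare the two bounds, let $p\ge2$ and $\mu_1\le1/2$. Then $\pi_{\min}=\mu_1\mu_2$. Since $\tau^2\ge\mu_j(1-\mu_j)$ for all $j$, the cases $\mu_2\le1/2$ and $\mu_2>1/2$ both give $\zeta\ge\pi_{\min}/4$. Taking $t=0$ in~\eqref{eq:Q}, we obtain
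\[
L+Q(b)+\frac{p^2}n\le\frac{3p^2}{n\pi_{\min}}\le\frac{12\,\zeta p^2}{n\pi_{\min}^2}.
\]
So, up to a constant, Corollary~\ref{cor:tail} is never weaker than~\eqref{eq:hmbound} in this case. It has no factor $\log p$ and no restriction on $\delta$, and example~\eqref{eq:example} shows that the gain can be a power of $p$.

Finally, we allow dependence within rows. A random vector $\xi$ is sub-Gaussian with $\tau^2$ if $\E\exp\ip{v}{\xi-\E\xi}\le\exp(\tau^2\|v\|_2^2/2)$ for all $v$. Here a standard argument applies once the diagonal is constrained.

\begin{Proposition}\label{prop:dependent}
Let the rows of $M$ be i.i.d.\ and sub-Gaussian with $\tau^2$, and let $\Sigmacheck$ minimize $\sum_{j,k}\pi_{jk}(\Sigma_{jk}-\Sigmahat_{jk})^2$ over $\Ell$. For $1\le u\le n$, with probability at least $1-3e^{-u}$,
\[
\frac{\fro{\Sigmacheck-S}^2}{p^2}\lesssim\frac{\tau^2\mu_{\max}^2u}{n\pi_{\min}^2}+\min\Big\{\frac{\tau^4u}{n\pi_{\min}^2},\ \frac{\tau^2}{p\pi_{\min}}\Big(\sqrt{\frac{p+u}n}+\frac{p+u}n\Big)\Big\}.
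\]
\end{Proposition}

The first term in the minimum gives~\eqref{eq:hmbound} without $\log p$. The second contains only one power of $1/\pi_{\min}$.

\section{Conclusion}

We determined the minimax Frobenius risk for the covariance matrix of a bounded design with independently missing entries and arbitrary column rates. A layered convex procedure attains it without knowing the rates. Its output is PSD, so it keeps the Lasso objective convex. Our results are theoretical, and we have not optimized the constants. The exact risk under dependent missingness, and the error of the resulting regression coefficients, are not settled here.

\appendix
\section*{Appendix}

\section{Proofs}\label{apx:proofs}

\subsection{Auxiliary Lemmas}

Throughout, $C_l$ is the set of integers in $(2^{l-1},2^l]$. Thus $C_0=\{1\}$, and $|C_l|=2^{l-1}$ for $l\ge1$. For a nonincreasing sequence $b$ we write $\beta_l=b_{2^l}$, so that $b_j\ge\beta_l$ on $C_l$.

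\begin{Lemma}\label{lem:layers}
Let $b_1\ge\dots\ge b_d\ge0$ and $r=F_b(t)$. If $r<1$, then $\sum_{j<k}b_jb_k\le2r$. If $r\ge1$, then the sums $w_l=\sum_{j\in B_l}b_j$ over the layers~\eqref{eq:layers} satisfy
\[
w_{l_1}\le3\sqrt r,\qquad\sum_{l=l_0}^{l_1}2^{l/2}w_l\lesssim r.
\]
\end{Lemma}

\begin{proof}
Let $r<1$. Every uncovered pair has $b_jb_k<1$, so these pairs contribute at most $r$. Covered pairs have $t_jt_k\ge1$ and contribute at most $(\sum_jb_jt_j)^2\le r$.

Let $r\ge1$, and let $B_l$ be nonempty. Suppose that at least half of the indices in $C_l$ have $t_j\ge2^{(l-1)/2}$. Then $2^{3l/2}\beta_l\le6\sum_{j\in C_l}b_jt_j$. Otherwise $C_l$ contains at least $\binom{2^{l-2}}2\ge4^l/64$ uncovered pairs, so $4^l\min\{1,\beta_l^2\}\le64r$. As $4^l\ge256r$, this gives $2^l\beta_l\le8\sqrt r$. In both cases,
\begin{align}
2^{3l/2}\beta_l\le\max\Big\{6\sum_{j\in C_l}b_jt_j,\ 8\cdot2^{l/2}\sqrt r\Big\}.\label{eq:beta}
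\end{align}
For $l<l_1$ we have $w_l\le2^l\beta_l$. Summing~\eqref{eq:beta} and using $2^{l_1}<32r$ gives $\sum_{l<l_1}2^{l/2}w_l\lesssim r$.

For $l=l_1$, inequality~\eqref{eq:beta} shows that $b_j\le1$ on $B_{l_1}$. The indices in $B_{l_1}$ with $t_j\ge2^{l_1/2}$ contribute at most $2^{-l_1/2}r\le\sqrt r$ to $w_{l_1}$. No two of the other indices form a covered pair, so their contribution $w$ satisfies $w^2\le2r+w$. Hence $w\le2\sqrt r$ and $w_{l_1}\le3\sqrt r$.
\end{proof}

We use two classical inequalities. Grothendieck's inequality~\cite{Pisier} gives, for every real matrix $\Xi$ and all vectors $f_j,g_k$ in a Euclidean unit ball,
\[
\sum_{j,k}\Xi_{jk}\ip{f_j}{g_k}\le2\max_{z_j,z'_k=\pm1}\sum_{j,k}\Xi_{jk}z_jz'_k.
\]
Next, let $\xi_k$ be independent integrable random vectors, $\sigma_k$ independent random signs, $\mathcal V$ a bounded set, and $\phi$ an $\ell$-Lipschitz function with $\phi(0)=0$. Symmetrization and contraction~\cite[Theorem~4.12]{LT} give
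\begin{align}
\E\sup_{v\in\mathcal V}\sum_k\phi(\ip v{\xi_k})\le\sup_{v\in\mathcal V}\sum_k\E\phi(\ip v{\xi_k})+4\ell\,\E\sup_{v\in\mathcal V}\Big|\sum_k\sigma_k\ip v{\xi_k}\Big|.\label{eq:contraction}
\end{align}

\begin{Lemma}\label{lem:noise}
Let $N=(N_j)_{j\in B}$ and $N'=(N'_k)_{k\in T}$ have jointly independent centered columns in $\R^n$, with
\[
\Cov(N_j)\preceq24b_jn^{-1/2}I,\qquad\Cov(N'_k)\preceq24b_kn^{-1/2}I.
\]
Let $|B|\le s$, $w=\sum_Bb_j$, $w'=\sum_Tb_k$ and $\omega^2=(1+s/n)ww'$. For $\lambda>0$, put
\[
\Psi_\lambda=\sup_{A,V}\big\{\ip{N^\top N'}{A^\top V}-\lambda\fro V^2\big\},
\]
where the columns of $A$ and $V$ have norm at most $1$. Then $\E\Psi_\lambda\lesssim\omega^2/\lambda+\sqrt s\,\omega$.
\end{Lemma}

\begin{proof}
Apply Grothendieck's inequality to the matrix with entries $\ip{N_j}{N'_k}\|V_k\|_2$ and the normalized columns of $V$. This gives
\[
\Psi_\lambda\le\max_{z\in\{\pm1\}^B}\sum_{k\in T}\phi(\ip{Nz}{N'_k}),\qquad\phi(x)=\max_{0\le\nu\le1}(2\nu|x|-\lambda\nu^2).
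\]
The function $\phi$ is $2$-Lipschitz, and $0\le\phi(x)\le x^2/\lambda$. Let $\chi=\max_z\|Nz\|_2$. By~\eqref{eq:contraction}, applied conditionally on $N$,
\begin{align}
\E\Psi_\lambda\lesssim\frac{w'}{\lambda\sqrt n}\E\chi^2+\sum_{j\in B}\E|\ip{N_j}{N'\sigma}|.\label{eq:psi}
\end{align}
Since $\E\ip{N_j}{N'\sigma}^2\lesssim b_jw'$, the last sum is $\lesssim\sqrt{sww'}\le\sqrt s\,\omega$.

We also have $\chi=\sup_{\|v\|_2\le1}\sum_j|\ip v{N_j}|$, so~\eqref{eq:contraction} gives
\[
\E\chi\lesssim(sw/\sqrt n)^{1/2}+(\sqrt n\,w)^{1/2}.
\]
As $\chi$ is $1$-Lipschitz in each column, the Efron--Stein inequality gives $\mathrm{Var}(\chi)\le\sum_j\E\|N_j\|_2^2\lesssim\sqrt n\,w$. Thus $\E\chi^2\lesssim\sqrt n\,w(1+s/n)$. Inserting this in~\eqref{eq:psi} completes the proof.
\end{proof}

The last lemma shows that a pilot estimate which is accurate only in Frobenius norm is enough for Step~2.

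\begin{Lemma}\label{lem:decomp}
Let $A_0$ and $U$ have columns of norm at most $1$, and let $A_0$ have at most $s$ columns. Let $G\succeq0$ and $x>0$. Then
\[
A_0^\top U=\Gamma_0G^{1/2}+A_0^\top V_0+\Delta_0,
\]
where the rows of $\Gamma_0$ have norm at most $\sqrt2$, the columns of $V_0$ have norm at most $1$, and
\[
\fro{V_0}^2\le\frac2x\fro{U^\top U-G}^2,\qquad\fro{\Delta_0}^2\le2sx.
\]
\end{Lemma}

\begin{proof}
Let $G_x=G+xI$, and take a singular value decomposition $UG_x^{-1/2}=\sum_i\sqrt{\gamma_i}f_ig_i^\top$. With $P=\sum_{\gamma_i>2}f_if_i^\top$, set
\[
V_0=PU,\qquad\Gamma_0=A_0^\top(I-P)UG_x^{-1/2},\qquad\Delta_0=\Gamma_0(G_x^{1/2}-G^{1/2}).
\]
The identity and the bounds on rows and columns follow directly. The bound on $\Delta_0$ follows from $\op{G_x^{1/2}-G^{1/2}}\le\sqrt x$.

For $\gamma_i>2$ we have
\[
(U^\top U-G)G_x^{-1/2}g_i=(\gamma_i-1)G_x^{1/2}g_i+xG_x^{-1/2}g_i.
\]
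The two vectors on the right have a positive inner product, and $(\gamma_i-1)^2\ge\gamma_i/2$. Therefore
\[
\fro{V_0}^2=\sum_{\gamma_i>2}\gamma_i\|G_x^{1/2}g_i\|_2^2\le2\fro{(U^\top U-G)G_x^{-1/2}}^2\le\frac2x\fro{U^\top U-G}^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $\hat L=p\sum_{j=1}^p\min\{1,\hat a_j/n\}$. In parts (a) to (d) we condition on the counts $n_j$ and show that the risk is $\lesssim\hat L+Q(\hat b)$. In these parts we write $b$ for $\hat b$. Part (e) removes the conditioning. Since $S$ and its principal submatrices lie in $\Ell$, applying $\Proj$ never increases an error.

\emph{(a) Moments and the simple entries.} Let $U=X/\sqrt n$, so that $S=U^\top U$ and $\|U_j\|_2\le1$. If $O$ is a uniform subset of size $m<n$, its indicator vector has covariance at most $\frac{m(n-m)}{n(n-1)}I$. Hence
\begin{align}
\E Y_j(O)=U_j,\qquad\Cov(Y_j(O))\preceq\frac{n-m}{m(n-1)}I.\label{eq:cov}
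\end{align}
For $m=n$ the covariance is zero. The sets $O_j$ are independent and uniform, so $\Cov(Y_j(O_j))\preceq(2\hat a_j/n)I$.

A discarded variable has $\hat a_j/n\ge1/10$ and costs at most $2p$. A retained variable has $\hat a_j\le n$, and its diagonal estimate has mean squared error at most $2\hat a_j/n$. For $j\ne k$, the estimate $\ip{Y_j(O_j)}{Y_k(O_k)}$ has mean squared error $\lesssim(\hat a_j+\hat a_k+\hat a_j\hat a_k)/n$, and it is used only when $\min\{\hat a_j,\hat a_k\}<1$. Together these entries cost $\lesssim\hat L$.

Now let $j$ be poorly observed. Given the six auxiliary subsets, a uniform injection into the uniform set $O_j$ is a uniform injection into $\{1,\dots,n\}$. It is therefore distributed as the restriction of an independent uniform permutation, and so $O_j^1,\dots,O_j^6$ are independent uniform subsets. Their size is at least $n_j/12$, and $1/n_j\le2\hat a_j/n$. By~\eqref{eq:cov}, each $Y_j(O_j^s)$ has covariance at most $24b_jn^{-1/2}I$.

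It follows that the matrices $H^{(s)}$ are independent, and each has the form
\[
H=S+\Lambda+\Xi,\qquad\Lambda=N^\top U+U^\top N',\qquad\Xi=N^\top N'.
\]
Here $S$ and $U$ are restricted to the poorly observed variables, and $N,N'$ satisfy the hypotheses of Lemma~\ref{lem:noise}. In particular,
\begin{align}
\E\fro\Lambda^2\lesssim\frac d{\sqrt n}\sum_{j\le d}b_j\le\hat L,\quad\E\Xi_{jk}^2\lesssim b_jb_k,\quad\E\Xi_{jk}\Xi_{jk'}=0\ \ (k\ne k').\label{eq:moments}
\end{align}
If $r<1$, the claim follows from~\eqref{eq:moments} and Lemma~\ref{lem:layers}. Assume from now on that $r\ge1$.

\emph{(b) Step 1.} Put $e_l=(2^{l/2}+2^l/\sqrt n)w_l$. A nonempty layer has $2^l<d$. The factor $2^{l/2}+2^l/\sqrt n$ grows by at least $\sqrt2$ from one $l$ to the next. With Lemma~\ref{lem:layers}, these facts give
\begin{align}
\sum_le_l\lesssim r+\hat L,\qquad2^{l/2}\omega_{lm}\le2^{-(m-l)/4}\sqrt{e_le_m}\quad(l\le m).\label{eq:e}
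\end{align}
Let $R_l=\fro{G_l-S_{B_lB_l}}^2$. For $l<l_1$, apply Lemma~\ref{lem:noise} with $B=T=B_l$ and $s=2^l$. Every $\Sigma\in\Ell$ is of the form $V^\top V$ with $\fro V^2\le2^l$, so $|\ip{\Xi_{BB}}\Sigma|\le\Psi_\lambda+\lambda2^l$. The optimality condition for the projection gives
\[
R_l\le\ip{\Lambda_{BB}+\Xi_{BB}}{G_l-S_{BB}}\le\fro{\Lambda_{BB}}\sqrt{R_l}+2(\Psi_\lambda+\lambda2^l).
\]
With $\lambda=2^{-l/2}\omega_{ll}$, we obtain $\E R_l\lesssim\E\fro{\Lambda_{BB}}^2+e_l$. For $B=B_{l_1}$, \eqref{eq:moments} gives $\E R_{l_1}\lesssim\E\fro{\Lambda_{BB}}^2+w_{l_1}^2$, and $w_{l_1}^2\le9r$. Hence $\sum_l\E R_l\lesssim r+\hat L$.

\emph{(c) Step 2.} Fix $l<m$, and restrict $H^{(2)}$, $\Lambda$ and $\Xi$ to $B_l\times B_m$. Let $\Theta=S_{B_lB_m}$, and let $\hat\Theta=\hat\Gamma G_m^{1/2}+\hat A^\top\hat V$ be the fitted value. Apply Lemma~\ref{lem:decomp} to $U_{B_l}$, $U_{B_m}$ and $G_m$, with $s=2^l$ and $x=\kappa^2\lambda$. Comparing the values of~\eqref{eq:step2} at the minimizer and at $(\Gamma_0,A_0,V_0)$ gives
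\[
\tfrac12\fro{\hat\Theta-\Theta}^2\le\tfrac12\fro{\Delta_0}^2+\ip{\Lambda+\Xi}{\hat\Theta-\Theta+\Delta_0}+\lambda\fro{V_0}^2-\lambda\fro{\hat V}^2.
\]
The term with $\Lambda$ is at most $\frac14\fro{\hat\Theta-\Theta}^2+\frac14\fro{\Delta_0}^2+2\fro\Lambda^2$. For the term with $\Xi$, note that
\[
\hat\Theta-\Theta+\Delta_0=(\hat\Gamma-\Gamma_0)G_m^{1/2}+\hat A^\top\hat V-A_0^\top V_0.
\]
Writing $\xi_j$ for the $j$-th row of $\Xi$, we get
\[
\ip\Xi{\hat\Theta-\Theta+\Delta_0}-\lambda\fro{\hat V}^2\le2\sqrt2\sum_{j\in B_l}\|G_m^{1/2}\xi_j\|_2+2\Psi_\lambda+\lambda\fro{V_0}^2.
\]
The matrix $G_m$ is independent of $\Xi$, and its diagonal is at most $1$. By~\eqref{eq:moments}, $\E\|G_m^{1/2}\xi_j\|_2^2\lesssim b_jw_m$, so the sum over $j$ has mean $\lesssim2^{l/2}\omega_{lm}$. Lemmas~\ref{lem:noise} and~\ref{lem:decomp} now yield
\begin{align*}
\E\fro{\hat\Theta-\Theta}^2&\lesssim\E\fro\Lambda^2+2^lx+\frac\lambda x\E R_m+\frac{\omega_{lm}^2}\lambda+2^{l/2}\omega_{lm}\\
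&\lesssim\E\fro\Lambda^2+\kappa2^{l/2}\omega_{lm}+\kappa^{-2}\E R_m\\
&\le\E\fro\Lambda^2+2^{-(m-l)/8}(e_l+e_m)+2^{-(m-l)/4}\E R_m,
\end{align*}
where the last line uses~\eqref{eq:e}. The blocks are disjoint and the coefficients decay geometrically. Summing over $l<m$ and adding part (b), we obtain
\begin{align}
\E\fro{G-S_{KK}}^2\lesssim r+\hat L.\label{eq:core}
\end{align}

\emph{(d) Step 3.} The entries estimated by zero cost at most $4^{l_0}\lesssim r$. In the rest of this part, $j$ ranges over $j\le\min\{d,2^{l_0}\}$. We have
\[
\|P_jy_j-S_{Kj}\|_2^2=\|(I-P_j)S_{Kj}\|_2^2+\|P_j(y_j-S_{Kj})\|_2^2.
\]
Since $S_{Kj}=U_K^\top U_j$, the first term is at most
\[
\op{(I-P_j)S_{KK}(I-P_j)}\le x_j+\fro{G-S_{KK}}.
\]
Also $\sum_jx_j\le\sum_ib_it_i\le r$. So the first terms sum to at most $r+4^{l_0}+\fro{G-S_{KK}}^2$, whose mean is $\lesssim r+\hat L$ by~\eqref{eq:core}.

For the second term, write $y_j-S_{Kj}=\eta_j+\eta'_j$, where $\eta_{jk}=\Xi_{jk}$ for covered pairs and $\eta_{jk}=0$ otherwise. By~\eqref{eq:moments} and the definition of $F_b$, we have $\sum_j\E\|\eta'_j\|_2^2\lesssim\hat L+r$.

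We claim that $\sum_j(b_jt_j/j)P_j\preceq G$. On an eigenvector of $G$ with eigenvalue $\gamma$, the left side acts as multiplication by $\sum_{j:x_j<\gamma}b_jt_j/j$. If this sum is not empty and $j^*$ is its least index, it is at most $x_{j^*}<\gamma$. This proves the claim. Now $G$ is independent of $H^{(3)}$, and covered pairs have $t_jt_k/j\ge1$. Hence, by~\eqref{eq:moments},
\[
\sum_j\E\big[\|P_j\eta_j\|_2^2\mid G\big]\lesssim\sum_j\sum_{k\in K}\frac{b_jt_j}j\,b_kt_k(P_j)_{kk}\le\sum_{k\in K}b_kt_kG_{kk}\le r.
\]
The conditional risk is therefore $\lesssim\hat L+r\le\hat L+2Q(\hat b)$.

\emph{(e) Averaging over the counts.} From here on, $b$ is again defined by the true rates. We have
\[
\min\Big\{1,\frac{\hat a_j}n\Big\}\le\frac{2(n-n_j)}{n(n_j+1)},\qquad\E\frac{n-n_j}{n_j+1}=a_j\Pr(n_j\ge1)\le a_j.
\]
Thus $\E\hat L\le2L$.

Call a variable \emph{atypical} if $n_j\le n/2$ and $\hat a_j>4a_j$. In that case $n_j/n\le\mu_j-1/6$ if $\mu_j\ge2/3$, and $n_j/n\le\mu_j/(4-3\mu_j)\le\mu_j/2$ otherwise. Either way $\mu_j-n_j/n\ge\mu_j/6$, which has probability at most $36a_j/n$ by Chebyshev's inequality. The number $g$ of atypical variables thus satisfies $p\,\E g\le36L$.

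The sorted sequences obey $\hat b_{j+g}\le4b_j$ whenever $j+g\le d$. Given $t\in[0,\infty)^p$, set $t'_{j+g}=\sqrt2\,t_j$, and set $t'_i=0$ for $i\le g$. If $j>g$ and $t$ covers $(j,k)$, then $t'$ covers $(j+g,k+g)$. At most $2gp$ pairs have their smaller index at most $2g$. Therefore $Q(\hat b)\le16Q(b)+2gp$, and $\E Q(\hat b)\lesssim Q(b)+L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{(a) The term $L$.} Let the last $\lfloor p/2\rfloor$ columns of $X$ consist of ones. For each other column, independently, draw a uniform number in $[0,1]$ and then i.i.d.\ Bernoulli entries with that mean. The mean of such a column $j$ equals $S_{jj}$, and it equals $S_{jk}$ for each constant column $k$. So it occurs at least $p/2$ times in row $j$ of $S$.

Given $n_j=k$, the Bayes risk for this column mean is
\[
\frac1{n^2}\Big(\frac{n-k}6+\frac{(n-k)^2}{6(k+2)}\Big)=\frac{(n+2)(n-k)}{6n^2(k+2)}.
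\]
This is convex in $k$, so its expectation is at least
\[
\frac{1-\mu_j}{6(n\mu_j+2)}\ge\frac1{30}\min\Big\{1,\frac{a_j}n\Big\}.
\]
The first $\lceil p/2\rceil$ variables carry at least half of the sum that defines $L$. Hence $\Risk\gtrsim L$.

In the rest of the proof, $d$ is the number of indices with $a_j\ge1$. For $k>d$ we have $b_jb_k\le a_j/n$. Therefore
\begin{align}
d^2/n\le L,\qquad Q(b)\le Q(b_1,\dots,b_d)+L.\label{eq:restrict}
\end{align}
If $d\le1$ we are done, so assume $d\ge2$.

\emph{(b) Duality.} Let $\Pairs$ be the set of integer pairs $(l,m)$ with $0\le l<m\le\log_2d$. Put $v_{lm}=\beta_l\beta_m$ and $\rho_{lm}=2^{-m}v_{lm}$. An \emph{allocation} is a pair of nonnegative arrays $(\epsilon,\theta)$ on $\Pairs$ with $\sum_m\epsilon_{lm}\le1$ for each $l$ and $\sum_l\theta_{lm}\le1$ for each $m$. We omit the subscript $lm$ where it is clear, and define, with maxima over allocations,
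\begin{align*}
D_1&=\max\sum_\Pairs2^{l+m}\min\{1,v,\sqrt{\rho\epsilon\theta}\},\\
D_2&=\max\sum_\Pairs2^{l+m}\min\{\epsilon\theta,v,\sqrt{\rho\epsilon\theta}\}.
\end{align*}
We first show that $Q(b_1,\dots,b_d)\lesssim D_1$.

Write $c_{lm}=2^{l+m}\min\{1,v\}$ and $A_{lm}=2^{l+m}\sqrt\rho$. The program defining $D_1$ is concave and strictly feasible. By strong duality, there are $x_l,y_m\ge0$ with
\[
D_1=\sum_lx_l+\sum_my_m+\sum_\Pairs\sup_{\epsilon,\theta\ge0}\big\{\min(c_{lm},A_{lm}\sqrt{\epsilon\theta})-x_l\epsilon-y_m\theta\big\}.
\]
Each supremum is nonnegative. Optimizing along $\sqrt{\epsilon\theta}=c_{lm}/A_{lm}$ shows that it is at least $c_{lm}(1-2\sqrt{x_ly_m}/A_{lm})$. Hence
\begin{align}
D_1\ge\sum_lx_l+\sum_my_m+\frac12\sum_{(l,m):\,16x_ly_m<A_{lm}^2}c_{lm}.\label{eq:dual}
\end{align}

For $j\le d$, let $m(j)=\lfloor\log_2j\rfloor$ and $l(j)=\max\{0,m(j)-1\}$, so that $2^{l(j)}\le j<2^{l(j)+2}$. With $y_0=0$, set
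\[
t_j=8\max\Big\{\frac{x_{l(j)}}{2^{l(j)}\beta_{l(j)}},\ \frac{y_{m(j)}}{2^{m(j)}\beta_{m(j)}}\Big\}.
\]
Then $\sum_jb_jt_j\le32\sum_lx_l+8\sum_my_m$. Assign each pair $j<k$ to $(l,m)=(l(j),m(k))\in\Pairs$. At most $4\cdot2^{l+m}$ pairs are assigned to $(l,m)$, and each has $b_jb_k\le v_{lm}$. If $16x_ly_m\ge A_{lm}^2$, they are all covered, because
\[
t_jt_k\ge\frac{4A_{lm}^2}{2^{l+m}v_{lm}}=2^{l+2}>j.
\]
With~\eqref{eq:dual}, this gives $Q(b_1,\dots,b_d)\le32D_1$.

\emph{(c) From $D_1$ to $D_2$.} If $\epsilon\theta\ge\rho$, then $\sqrt{\rho\epsilon\theta}\le\epsilon\theta$. Otherwise $\sqrt{\rho\epsilon\theta}\le\rho$. Thus
\[
D_1\le D_2+\sum_\Pairs2^{l+m}\min\{1,\rho\}.
\]
For $i\ge0$, let $\Pairs_i$ consist of the pairs with $4^{-i}\le\min\{1,\rho\}<4^{1-i}$. Let $\Pairs_i^*$ be its set of maximal elements in the coordinatewise order. Every element of $\Pairs_i$ lies below a maximal one, so
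\[
\sum_{\Pairs_i}2^{l+m}\le4\sum_{\Pairs_i^*}2^{l+m}.
\]
Distinct elements of $\Pairs_i^*$ differ in both coordinates. We therefore get an allocation by setting $\epsilon=\theta=2^{-i-1}$ on $\Pairs_i^*$ for all $i$, and zero elsewhere. On $\Pairs_i^*$ we have $\epsilon\theta\le\rho\le v$, so the minimum in $D_2$ equals $4^{-i-1}$. It follows that $\sum_\Pairs2^{l+m}\min\{1,\rho\}\le64D_2$, and so $D_1\le65D_2$.

\emph{(d) A factor model.} Take an allocation attaining $D_2$, and replace $\theta_{lm}$ by $(\theta_{lm}+2^{l-m})/2$. The result is an allocation with $\theta_{lm}\ge2^{l-m-1}$. The numbers $z_{lm}=\min\{\epsilon\theta,v,\sqrt{\rho\epsilon\theta}\}$ then satisfy $\sum_\Pairs2^{l+m}z_{lm}\ge D_2/2$.

For each pair with $z>0$, let $s=s_{lm}\ge1$ be the largest power of two not exceeding $\min\{2^{m-1},\epsilon\theta/z\}$. Then
\begin{align}
sz\le\epsilon\theta,\qquad z\le2\rho s.\label{eq:rank}
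\end{align}
For the second inequality, either $s=2^{m-1}$ and $2\rho s=v\ge z$, or $2\rho s\ge\rho\epsilon\theta/z\ge z$.

We define vectors $f_1,\dots,f_d$ by giving each such pair $(l,m)$ its own $s$ coordinates. Split $C_m$ into $s$ clusters of size $2^{m-1}/s$. In the $i$-th of these coordinates, $f_k$ equals $\sqrt\theta$ for $k$ in the $i$-th cluster, $f_j$ equals $\pm\sqrt{z/\theta}$ for $j\in C_l$, and all other vectors are zero. The signs, one for each $(l,m,j,i)$, are independent and uniform. By~\eqref{eq:rank} and the allocation constraints, $\|f_j\|_2^2\le2$.

Let $\Omega$ have unit diagonal and off-diagonal entries $\ip{f_j}{f_k}/10$. Then $\Omega\succeq I/2$. Given the signs, draw $n$ independent $\mathcal N(0,\Omega)$ rows, and let the first $d$ columns of $X$ be their entrywise signs. Set the other columns to zero. Given the signs, $S$ has mean $\Sigma^*$, where $\Sigma^*_{jk}=\frac2\pi\arcsin\Omega_{jk}$ for $j,k\le d$, and $\E\fro{S-\Sigma^*}^2\le d^2/n$.

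\emph{(e) Testing one sign.} Flip the sign $(l,m,j,i)$, and let $\Delta$ be the resulting change in $\Omega$. It is supported on the off-diagonal part of row and column $j$. It has magnitude $\sqrt z/5$ on the $i$-th cluster, magnitude $z/(5\theta)$ on $C_l\setminus\{j\}$, and is zero elsewhere.

For covariance matrices $\Omega_1,\Omega_2\succeq I/2$, the sum of the two Kullback--Leibler divergences between the centered Gaussian laws is
\[
\tfrac12\mathrm{tr}\big(\Omega_1^{-1}(\Omega_2-\Omega_1)\Omega_2^{-1}(\Omega_2-\Omega_1)\big)\le2\fro{\Omega_2-\Omega_1}^2.
\]
Apply this to the observed coordinates of each row and average over $M$. Taking signs cannot increase the divergence, and $n\mu_j\mu_k\le1/(b_jb_k)$. The divergence between the two laws of $(M,Z)$ is thus at most
\[
4\sum_{k\ne j}\frac{\Delta_{jk}^2}{b_jb_k}\le\frac4{25}\Big(\frac{2^{m-1}z}{sv}+\frac{2^lz^2}{\theta^2\beta_l^2}\Big).
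\]
The first term in parentheses is $z/(2\rho s)\le1$. Since $z^2\le\rho\epsilon\theta$, the second is at most $2^{l-m}\beta_m\epsilon/(\theta\beta_l)\le2$. So the divergence is below $1/2$. By Pinsker's inequality, every guess of this sign is wrong with probability at least $1/4$.

For $k$ in the $i$-th cluster, $\Sigma^*_{jk}$ equals this sign times $\frac2\pi\arcsin(\sqrt z/10)$. Any estimate of this entry therefore has mean squared error $\gtrsim z_{lm}$. Summing over $C_l\times C_m$ and over $\Pairs$ gives $\E\fro{\Sigma-\Sigma^*}^2\gtrsim D_2$ for every estimator $\Sigma$. Hence $D_2\lesssim\Risk+d^2/n$. Combining this with parts (a) to (c) and~\eqref{eq:restrict}, we obtain
\begin{align}
L+Q(b)\lesssim L+D_1\lesssim L+D_2\lesssim\Risk.\label{eq:chain}
\end{align}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}

\begin{proof}
(i) Here $b_j\le\sqrt j$ and $a_1\le\sqrt n$, so $L=\frac pn\sum_ja_j$. The minimum in the statement is
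\[
\Phi=\min_J\Big\{\sum_{j\le J}\sqrt j\,b_j+\sum_{J<j<k}b_jb_k\Big\},
\]
and we must show that $\Phi\asymp Q(b)$.

Take any $t$, and let $r=F_b(t)$. If $r<1$, Lemma~\ref{lem:layers} with $J=0$ gives $\Phi\le2r$. Otherwise take $J=\min\{p,2^{l_1}\}$. The indices $j\le2^{l_0}$ contribute at most $4^{l_0}\lesssim r$, because $\sqrt j\,b_j\le j$. The other terms are $\lesssim r$ by Lemma~\ref{lem:layers}. Thus $\Phi\lesssim Q(b)$.

Conversely, let $J$ attain $\Phi$. If $J=0$ or $b_1=0$, then $t=0$ gives $Q(b)\le\Phi$. Otherwise $0<b_1\le\min\{1,\Phi\}\le\sqrt\Phi$. The sum $w=\sum_{j>J}b_j$ satisfies $w^2\le2\Phi+\sqrt\Phi\,w$, so $w\le2\sqrt\Phi$. Take $t_j=\sqrt{\min\{j,\Phi\}}$. Then $\sum_jb_jt_j\le3\Phi$, and hence $\sum_{j>\Phi}b_j\le3\sqrt\Phi$. Every pair $j<k$ with $j\le\Phi$ is covered. Thus $Q(b)\le12\Phi$.

(ii) We keep the notation of the previous proof, with $D_1=0$ if $d\le1$. By~\eqref{eq:chain} and Theorem~\ref{thm:upper}, $\Risk\asymp L+D_1$. Pairs with $k>d$ contribute at most $L$ to $\Upsilon$, which settles the case $d\le1$. Put $T_{lm}=2^{l+m}\min\{1,v,\sqrt\rho\}$. The other pairs contribute an amount $\asymp\sum_\Pairs T_{lm}$. The upper estimate follows from the assignment in part (b), and the lower estimate from the disjoint sets $C_l\times C_m$.

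Clearly $\max_\Pairs T_{lm}\le D_1\le\sum_\Pairs T_{lm}$. The allocation $\epsilon=\theta=1/\log_2d$ gives $\sum_\Pairs T_{lm}\le D_1\log_2d$. Finally, split $\Pairs$ into at most $h^2$ classes according to the value of $(\beta_l,\beta_m)$. Each class is closed under coordinatewise maxima, so it has a greatest element $(l^*,m^*)$. Within the class,
\[
T_{lm}\le2^{-(l^*-l)-(m^*-m)/2}\,T_{l^*m^*}.
\]
Hence $\sum_\Pairs T_{lm}\lesssim h^2D_1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail}}

\begin{proof}
Let $k=\lceil64\log(2/\delta)\rceil$. If $k>n$, the zero matrix satisfies the bound. Otherwise, permute the rows uniformly at random, and form $k$ disjoint groups of $m=\lfloor n/k\rfloor\ge n/(2k)$ rows. Let $S^{(i)}$ be the complete-data covariance matrix of group $i$, and let $\Sigma^{(i)}$ be its layered estimate.

We have $\E\fro{S^{(i)}-S}^2\le p^2/m$. A transposition changes $\sum_i\fro{S^{(i)}-S}$ by at most $4p/m$. Apply Azuma's inequality to the martingale that reveals the permutation one value at a time. It shows that the sum exceeds $2kp/\sqrt m$ with probability at most $\exp(-k^2m/(32n))\le e^{-k/64}$. Outside this event, at most $k/8$ groups have $\fro{S^{(i)}-S}>16p/\sqrt m$.

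Given the permutation, the estimates $\Sigma^{(i)}$ are independent. Replacing $n$ by $m$ multiplies $L+Q(b)$ by at most $2k$. By Theorem~\ref{thm:upper} and Markov's inequality, each event $\fro{\Sigma^{(i)}-S^{(i)}}^2>Ck(L+Q(b))$ has probability at most $1/8$. By Hoeffding's inequality, more than $k/4$ of these events occur with probability at most $e^{-k/32}$.

So, with probability at least $1-\delta$, more than half of the estimates lie within a distance $\varrho$ of $S$, where $\varrho^2\lesssim k(L+Q(b)+p^2/n)$. Among the balls that are centered at an estimate and contain more than half of the estimates, choose a smallest one. Let $\Sigma^\delta$ be its center. This ball has radius at most $2\varrho$ and contains an estimate within $\varrho$ of $S$. Hence $\fro{\Sigma^\delta-S}\le3\varrho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dependent}}

\begin{proof}
Let $x_i$ and $m_i$ be the rows of $X$ and $M$, and let $\mu=\E m_i$. The vectors $\xi_i=x_i\odot(m_i-\mu)$ are independent, centered and sub-Gaussian with $\tau^2$. We have $\Pi\odot(\Sigmahat-S)=\Lambda+\Xi$, where
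\[
\Lambda=\frac1n\sum_i\big\{\xi_i(x_i\odot\mu)^\top+(x_i\odot\mu)\xi_i^\top\big\},\qquad\Xi=\frac1n\sum_i\big(\xi_i\xi_i^\top-\E\xi_i\xi_i^\top\big).
\]
The matrix $\Delta=\Sigmacheck-S$ has trace norm at most $2p$. The optimality condition for $\Sigmacheck$ gives
\begin{align}
\pi_{\min}\fro\Delta^2\le\ip{\Lambda+\Xi}\Delta\le\fro\Lambda\fro\Delta+\min\{\fro\Xi\fro\Delta,\ 2p\op\Xi\}.\label{eq:dep}
\end{align}
By the sub-Gaussian and Bernstein inequalities and $u\le n$, the entries of $\Lambda$ and $\Xi$ have $L^{2u}$ norms $\lesssim\tau\mu_{\max}\sqrt{u/n}$ and $\lesssim\tau^2\sqrt{u/n}$, respectively. By Minkowski's and Markov's inequalities, each of the bounds
\[
\fro\Lambda^2\lesssim p^2\tau^2\mu_{\max}^2u/n,\qquad\fro\Xi^2\lesssim p^2\tau^4u/n
\]
fails with probability at most $e^{-u}$. Next, apply Bernstein's inequality to $v^\top\Xi v$ for each $v$ in a $1/4$-net of the unit sphere with at most $9^p$ points. This gives
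\[
\op\Xi\lesssim\tau^2\big\{\sqrt{(p+u)/n}+(p+u)/n\big\}
\]
with probability at least $1-e^{-u}$. Inserting the three bounds in~\eqref{eq:dep} proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:subopt}}

\begin{proof}
(i) Let $X$ consist of $p$ columns of a Hadamard matrix of order $n$, so that $S=I$. Put $\xi=(\Sigmahat_{1k})_{k\ge2}$. Since $n\mu_1\mu_k=1$, we have $\E\xi_k^2\le1$. Moreover, $|\xi_k|=1$ when the two variables are observed together exactly once, so $\E|\xi_k|\ge(1-1/n)^{n-1}\ge1/3$.

Let $\Xi$ be $\Sigmahat-I$ with the off-diagonal entries of its first row and column set to zero. Then $\E\fro\Xi^2\le2$. By the Paley--Zygmund and Markov inequalities, there are universal $c,C>0$ such that, with probability at least $c$,
\[
\|\xi\|_1\ge cp,\qquad\|\xi\|_2\le C\sqrt p,\qquad\fro\Xi\le C.
\]
We work on this event. The error $\Delta$ of the projection maximizes $\psi(\Delta)=2\ip{\Sigmahat-I}\Delta-\fro\Delta^2$ over feasible $I+\Delta$.

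Let $f=(1,\gamma\,\mathrm{sgn}(\xi))$ with $0<\gamma\le1$, and let $\Delta_0$ be the off-diagonal part of $ff^\top$. Then $I+\Delta_0$ is a correlation matrix, and
\[
\psi(\Delta_0)\ge4c\gamma p-2(C+1)\gamma^2p-\gamma^4p^2.
\]
Taking $\gamma$ to be a small multiple of $p^{-1/3}$ gives $\psi(\Delta)\gtrsim p^{2/3}$ for large $p$.

On the other hand, $\psi(\Delta)\le4\|\xi\|_2\|v\|_2+C^2$, where $v=(\Delta_{1k})_{k\ge2}$. Hence $\|v\|_2\gtrsim p^{1/6}$. Since $I+\Delta\in\Ell$, its block on $\{2,\dots,p\}$ dominates $vv^\top$. Therefore $\fro\Delta\ge\|v\|_2^2-1\gtrsim p^{1/3}$.

(ii) The matrix $Z^\top Z/(n\mu^2)$ is PSD and agrees with $\Sigmahat$ off the diagonal. On the diagonal, the two differ by at most $\mu^{-2}$. The weights lie in $[\mu^{2\alpha},1]$, so the optimality of $\Sigmatilde$ gives
\[
\fro{\Sigmatilde-\Sigmahat}^2\le p\mu^{-4-4\alpha}=o(p^2).
\]
Each off-diagonal entry of $\Sigmahat$ is unbiased with variance $(\mu^{-2}-1)/n$, and the diagonal contributes $O(p)$ to $\E\fro{\Sigmahat-S}^2$. The triangle inequality in $L^2$ completes the proof.
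\end{proof}

\end{document}
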